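# Prescribed target sequences for $P_*(\kappa)$-weighted linear complementarity problems: matching upper and lower bounds for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible interior-point methods for the $P_*(\kappa)$-weighted linear complementarity problem $s=Mx+q$, $xs=\omega$, $x,s\ge0$, that take full-Newton steps towards targets chosen independently of $q$. To each $P_*(\kappa)$-matrix $M$ we attach a distance $\ell_M$ on the positive weight vectors. We prove that two weight vectors can be joined by $700\,\ell_M$ full-Newton steps. Conversely, a target sequence that changes each weight by at most one half of its value per step, and whose full-Newton steps from the exact centers are feasible for every $q$, has at least $\ell_M/6$ steps. The least length of such a sequence is thus determined, up to an absolute constant, for every matrix and every pair of positive weight vectors. We do not give an efficient procedure for finding a shortest sequence. However, an explicit sequence that uses only $\kappa$ has $O(\sqrt{(1+\kappa)n})$ steps, up to a factor logarithmic in the weights, the strictly feasible starting point and the accuracy.

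**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; full-Newton step; algebraically equivalent transformation; target following; iteration complexity

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $\omega\ge0$ be given. The weighted linear complementarity problem (WLCP) of Potra [1] asks for a pair $(x,s)$ with
$$s=Mx+q,\qquad xs=\omega,\qquad x\ge0,\quad s\ge0, \tag{1}$$
where $xs$ is the componentwise product. It covers Fisher market equilibria and weighted centering, and for $\omega=0$ it is the linear complementarity problem (LCP). We assume that a point $(x^0,s^0)$ of
$$\mathcal F^0:=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$$
is known, and we put $w^0:=x^0s^0$. An *$\varepsilon$-solution* is a point of $\mathcal F^0$ with $\|xs-\omega\|\le\varepsilon$.

We also assume that $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, that is,
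$$(1+4\kappa)\sum_{i:\,y_i(My)_i>0}y_i(My)_i+\sum_{i:\,y_i(My)_i<0}y_i(My)_i\ge0\qquad\text{for all }y\in\mathbb R^n.$$
The least such $\kappa$ is the handicap of $M$. These matrices were introduced by Kojima et al. [2], and Väliaho [3] showed that they are exactly the sufficient matrices. Under our assumptions, each $w>0$ determines a unique point of $\mathcal F^0$ with $xs=w$ [2,4]. We call it the *$w$-center*.

For $P_*(\kappa)$-LCP, the classical interior-point methods (IPMs) reduce the gap by a constant factor in $O((1+\kappa)\sqrt n)$ iterations [2]. E.-Nagy and Végh [5] replaced $\kappa$ by the infimum $\kappa^*$ of the handicaps of the positive row scalings of $M$, at the price of polynomial factors. Ma, Végh and Vladu [6] recently obtained $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant-factor reduction.

For the weighted problem, Potra [4] gave a corrector-predictor method for sufficient matrices, and Asadi et al. [7] gave a full-Newton step method for monotone ones. Chi, Gan, Gao and Chen [8] applied Darvay's algebraically equivalent transformation (AET) [9], with the function $\varphi(t)=t-\sqrt t$ of [10], to the targets $(1-t)\omega+tw^0$. Their main theorem assumes $w^0>\omega$ and bounds the number of iterations by $O(1+(1+\kappa')\beta)$ times a logarithm, where
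$$1+4\kappa'=(1+4\kappa)\frac{\max w^0}{\min\bar\omega},\qquad \beta=\Big\|\frac{w^0-\omega}{\tilde\omega}\Big\| .$$
Here $\bar\omega$ and $\tilde\omega$ are obtained from $\omega$ by replacing each zero entry $\omega_i$ with $w^0_i$ and with $\min w^0$, respectively.

The targets in [8] are *prescribed*: they depend on $M$, $w^0$ and $\omega$, but not on $q$. We ask how many steps a method of this kind needs when its targets are chosen as well as possible, and we answer this for each individual matrix. The answer is a distance $\ell_M$ on the positive weight vectors, defined in Section 2. Let $\ell_M(w^0,\omega;\varepsilon)$ be the distance from $w^0$ to the positive vectors within $\varepsilon$ of $\omega$. We prove the following.

- **Upper bound (Theorem 2).** With suitable prescribed targets, the search direction of [8] yields an $\varepsilon$-solution after $700\,\ell_M(w^0,\omega;\varepsilon/2)+\lceil\log_2\log_2(2+\|\omega\|/\varepsilon)\rceil$ full-Newton steps. The condition $w^0>\omega$ is not needed.
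- **Lower bound (Theorem 3).** For every $M$, any prescribed short-step sequence ending within $\varepsilon/2$ of $\omega$ has $\Omega(\ell_M(w^0,\omega;\varepsilon/2))$ targets. Two meanings of "short-step" are covered. Methods that adapt their targets to $q$ are not.
- **Explicit targets (Corollary 1).** Knowing $\kappa$ is enough to obtain $O(\sqrt{(1+\kappa)n})$ iterations up to a logarithmic factor. This improves the polynomial factor of [6] already for $\omega=0$.
- **The rate (Corollary 2).** If $\omega$ has zero entries, we determine $\lim_{\varepsilon\to0}\ell_M(w^0,\omega;\varepsilon)/\log(1/\varepsilon)$. It depends only on $M$ and on the positions of the zeros.

Several ideas come from earlier work. Following targets in the space of square roots of the weights, and raising the smallest weights first, belong to the target-following approach [11,12]. Bounding short-step methods from below by a distance is due to Nesterov and Todd [13]. The closest work is [6], which characterizes the handicap through $\sup_D\|(I+DMD)^{-1}\|$ over positive diagonal $D$ and analyzes Newton's method in a local norm that removes the handicap. Our gain map is a componentwise version of that supremum. Our local norm is a different one, and its constants are also independent of $n$, which is what makes the two bounds match. Lemma 2 absorbs a residual into a perturbation of the matrix, as Oettli and Prager [14] do, and uses Gaussian averaging in the spirit of Ben-Tal and Nemirovski [15].

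Section 2 defines the distance and the algorithm. Section 3 analyzes one iteration, and Section 4 proves the bounds. Section 5 evaluates them on two test problems from [8], and Section 6 concludes.

Products, quotients, roots, absolute values and inequalities of vectors are componentwise, as are the maximum $a\vee b$ and the minimum $a\wedge b$. The smallest and largest entries of $a$ are $\min a$ and $\max a$. We write $e$ for the all-ones vector, $e_j$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $[t]_+=\max\{t,0\}$. The letter $D$ always denotes a positive diagonal matrix, and $Y_j$ is the $j$-th row of a matrix $Y$. Arithmetic is exact.

## 2. The full-Newton step IPM with prescribed targets

### 2.1. The search direction and the definition of $\ell_M$

Let $(x,s)\in\mathcal F^0$ and let $w>0$ be a target. Newton's method for $\varphi(xs/w)=\varphi(e)$ gives
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=xs\,\psi(r),\qquad r:=\frac{w}{xs}-e, \tag{2}$$
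where $\psi(r)=(\varphi(1)-\varphi(t))/(t\varphi'(t))$ with $t=1/(1+r)$. The only property of $\psi$ that we use is
$$|\psi(r)-r|\le r^2/2\qquad\text{for }|r|\le1/2. \tag{3}$$
For $\varphi(t)=t-\sqrt t$ and $y=\sqrt{1+r}$ we have
$$\psi(r)=\frac{2(y-1)}{2-y},\qquad \psi(r)-r=\frac{y}{(1+y)^2}\cdot\frac{r^2}{2-y},$$
so (3) holds. It also holds for $\varphi(t)=t$, where $\psi(r)=r$, and for $\varphi(t)=\sqrt t$, where $r-\psi(r)=r^2/(1+y)^2$.

After scaling, a Newton system has the form
$$d_s=DMD\,d_x,\qquad d_x+d_s=b. \tag{4}$$
With $y=Dd_x$ we have $d_xd_s=y(My)$. If $b=0$, then $y(My)=-d_x^2$, and the $P_*(\kappa)$ property forces $d_x=0$. Hence (4) has a unique solution for every $D$ and $b$. We will often use the relations
$$4d_xd_s\le b^2,\qquad (|d_x|+|d_s|)^2=b^2+[-4d_xd_s]_+ . \tag{5}$$

Define the *gain map* $\Gamma$ of $M$ by
$$\Gamma_i(z):=\sup\big\{|(d_x)_i|+|(d_s)_i| : (4)\text{ holds for some }D\text{ and some }b\text{ with }|b|\le|z|\big\}.$$

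**Lemma 1.** *The gain map has the following properties.*

(i) *$\Gamma(tz)=|t|\Gamma(z)$ and $\Gamma(z+z')\le\Gamma(z)+\Gamma(z')$. If $|z|\le|z'|$, then $\Gamma(z)\le\Gamma(z')$.*

(ii) *$|z|\le\Gamma(z)\le\sqrt{1+4\kappa}\,\|z\|\,e$.*

(iii) *If $\eta>0$ and $\operatorname{diag}(\eta)M\in P_*(\bar\kappa)$, then $\sqrt\eta\,\Gamma(z)\le\sqrt{1+4\bar\kappa}\,\|\sqrt\eta\,z\|\,e$.*

**Proof.** Let (4) hold with $|b|\le|z|$. Under the hypothesis of (iii), the first relation in (5) gives
$$\eta_i[-4d_xd_s]_{+,i}\le(1+4\bar\kappa)\sum_{j\ne i}\eta_jz_j^2 .$$
The second relation in (5) now yields (iii). Taking $\eta=e$ gives the upper bound in (ii), and taking $b=z$ gives the lower bound.

Homogeneity and monotonicity are immediate. A vector $b$ with $|b|\le|z|+|z'|$ is a sum of two vectors bounded by $|z|$ and $|z'|$, so subadditivity follows from the linearity of (4). □

A sequence of positive vectors $w^0,\dots,w^N$ is a *$\theta$-chain of length $N$* if
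$$\Gamma\big(\sqrt{w^k}-\sqrt{w^{k-1}}\big)\le\theta\,\big(\sqrt{w^{k-1}}\wedge\sqrt{w^k}\big),\qquad k=1,\dots,N. \tag{6}$$
Cutting each segment $[\sqrt{w^{k-1}},\sqrt{w^k}]$ into $m$ equal parts turns it into a $(\theta/m)$-chain of length $mN$. We refer to this as *subdivision*. For $w,w'>0$ define
$$\ell_M(w,w'):=\text{the least length of a $1$-chain from $w$ to $w'$},$$
$$\ell_M(w,\omega;\varepsilon):=\min\{\ell_M(w,w'): w'>0,\ \|w'-\omega\|\le\varepsilon\}.$$
By Lemma 1 and subdivision, $\ell_M$ is a finite metric.

Table 1 compares the coefficients of $\log(1/\varepsilon)$ in several iteration bounds. There $\mu_0=e^Tw^0/n$ and $J_0=\{i:\omega_i=0\}$, and $\lambda(M,J_0)$ is defined in (13).

**Table 1.** Order of the coefficient of $\log(1/\varepsilon)$.

| Method | Problem | Coefficient |
|---|---|---|
| Potra [4] | WLCP | $(1+\kappa)(\mu_0+\lVert w^0-\omega\rVert)/\min w^0$ |
| Chi et al. [8] | WLCP, $w^0>\omega$ | $1+(1+\kappa')\beta$ |
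| Ma et al. [6] | LCP | $\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}$ |
| Algorithm 1, explicit chain | WLCP | at most $\sqrt{(1+\kappa)\lvert J_0\rvert}$ |
| Algorithm 1, shortest chain | WLCP, $J_0\ne\emptyset$ | $\lambda(M,J_0)$, optimal in the sense of Theorem 3 |

### 2.2. The proximity measure and the algorithm

Fix $(x,s)>0$. The relative displacements $u=\Delta x/x$ and $v=\Delta s/s$ with $\Delta s=M\Delta x$ form the subspace
$$L:=\{(u,v): sv=M(xu)\}.$$
Let $\alpha,\alpha'$ be positive vectors. The substitution
$$d_x=\sqrt{\frac{xs\,\alpha}{\alpha'}}\,u,\qquad d_s=\sqrt{\frac{xs\,\alpha'}{\alpha}}\,v,\qquad D=\operatorname{diag}\sqrt{\frac{x\alpha'}{s\alpha}},\qquad b=\sqrt{\frac{xs}{\alpha\alpha'}}\;r \tag{7}$$
turns the conditions $(u,v)\in L$ and $\alpha u+\alpha'v=r$ into (4). These conditions therefore have a unique solution. In particular, $(u,v)\mapsto u+v$ is an isomorphism from $L$ onto $\mathbb R^n$.

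A *test* at $(x,s)$ is a triple $(Y,F,H)$ of $n\times m$ matrices, with $m$ arbitrary, that meets two requirements. First,
$$Y^T(u+v)=F^Tu+H^Tv\qquad\text{for all }(u,v)\in L. \tag{8}$$
Second, the numbers
$$\sigma_j:=\|Y_j\|,\qquad \tau_j:=\big(\|F_j\|^2+\|H_j\|^2\big)^{1/2}$$
satisfy $\tau_j=0$ whenever $\sigma_j=0$. The *cost* of the test is
$$c:=\sum_{j:\,\sigma_j>0}\tau_j^2/\sigma_j .$$

Let $\nu(r)=\nu_{x,s}(r)$ be the least number such that
$$\|Y^Tr\|\le\nu(r)\,c\qquad\text{for every test}.$$
This function is homogeneous and subadditive. Lemmas 2 and 3 show that it is finite and vanishes only at $0$, so it is a norm. Our proximity measure is
$$\delta(x,s;w):=\nu_{x,s}\Big(\frac w{xs}-e\Big).$$
It appears only in the analysis, and the algorithm never evaluates it.

**Algorithm 1.** Full-Newton step IPM along a chain.

> **Input:** an accuracy $\varepsilon>0$, a point $(x^0,s^0)\in\mathcal F^0$, and a $\frac1{700}$-chain $w^0,\dots,w^N$ with $w^0=x^0s^0$ and $\|w^N-\omega\|\le\varepsilon/2$.
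>
> Set $(x,s):=(x^0,s^0)$ and $k:=0$.
>
> **While** $\|xs-\omega\|>\varepsilon$:
> 1. Set $k:=k+1$ and $w:=w^{\min\{k,N\}}$.
> 2. Solve (2).
> 3. Set $(x,s):=(x+\Delta x,\ s+\Delta s)$.

## 3. Analysis of the algorithm

We first bound the local norm by the gain map. We then show that the norm controls products and changes little during a step. Quadratic convergence and the effect of a target update follow from these facts.

**Lemma 2.** *For all $(x,s)>0$ and $r\in\mathbb R^n$,*
$$\nu(r)\le7\,\Big\|\frac{\Gamma(\sqrt{xs}\,r)}{\sqrt{xs}}\Big\|_\infty .$$

**Proof.** Denote the infinity norm on the right by $G$, and fix a test. For $\xi\in\mathbb R^m$ put $y=Y\xi$ and $g_j=(F_j\xi,H_j\xi)\in\mathbb R^2$. By projecting $g_j$ onto the disc of radius $|y_j|/2$ about the origin, we can write
$$g_j=y_j\gamma_j+\zeta_j,\qquad \|\gamma_j\|\le\tfrac12,\qquad \|\zeta_j\|=\big[\|g_j\|-|y_j|/2\big]_+ .$$
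Let $(\alpha_j,\alpha_j'):=(1,1)-\gamma_j\in[\frac12,\frac32]^2$, and let $(u,v)\in L$ solve $\alpha u+\alpha'v=r$. In (7) we have $|b|\le2\sqrt{xs}\,|r|$, and the ratios $\alpha_j/\alpha_j'$ lie in $[\frac13,3]$. Hence $|u_j|+|v_j|\le2\sqrt3\,G$ for all $j$.

By (8),
$$y^Tr=y^T(u+v)-\sum_jy_j\langle\gamma_j,(u_j,v_j)\rangle=\sum_j\langle\zeta_j,(u_j,v_j)\rangle .$$
Thus, for every $\xi$,
$$|\xi^TY^Tr|\le2\sqrt3\,G\sum_j\big[\|g_j\|-|y_j|/2\big]_+ . \tag{9}$$

Now let $\xi$ be a standard Gaussian vector. Terms with $\sigma_j=0$ vanish. If $\sigma_j>0$, Gaussian regression gives $g_j=y_jp+h$, where $p\in\mathbb R^2$ is deterministic, $h$ is independent of $y_j$, and
$$\tau_j^2=\sigma_j^2\|p\|^2+\mathbb E\|h\|^2 .$$
Since $[t-\frac14]_+\le t^2$, we have
$$\big[\|g_j\|-|y_j|/2\big]_+\le\|p\|^2|y_j|+\big[\|h\|-|y_j|/4\big]_+ .$$
We know that $\mathbb E|y_j|=2\sigma_j/\sqrt{2\pi}$, that the density of $y_j$ is at most $1/(\sqrt{2\pi}\sigma_j)$, and that $\int_{\mathbb R}[t-|y|/4]_+\,dy=4t^2$ for $t\ge0$. Therefore
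$$\mathbb E\big[\|g_j\|-|y_j|/2\big]_+\le\frac{2\sigma_j^2\|p\|^2+4\,\mathbb E\|h\|^2}{\sqrt{2\pi}\,\sigma_j}\le\frac{4\tau_j^2}{\sqrt{2\pi}\,\sigma_j}.$$
The left side of (9) has expectation $2\|Y^Tr\|/\sqrt{2\pi}$. It follows that $\|Y^Tr\|\le4\sqrt3\,Gc\le7Gc$. □

The next lemma takes the place of the usual estimate of $\|d_xd_s\|$. Neither $\kappa$, nor $n$, nor the weights appear in it.

**Lemma 3.** *Let $(u,v)\in L$ and $\delta=\nu(u+v)$. Then:*

(i) *every test satisfies $\sum_j\sigma_j(u_j^2+v_j^2)\le4\delta^2c$;*

(ii) *$|u|+|v|\le4\delta e$;*

(iii) *$\nu(h)\le4\delta^2$ whenever $|h|\le u^2+v^2$.*

**Proof.** Let $Q$ be the sum in (i), and let $t>0$. Since $(u',v')\mapsto u'+v'$ is an isomorphism on $L$, there is a vector $y$ with
$$y^T(u'+v')=(t\sigma u)^Tu'+(t\sigma v)^Tv'\qquad\text{for all }(u',v')\in L .$$
Append the columns $y$, $t\sigma u$ and $t\sigma v$ to $Y$, $F$ and $H$, respectively. No $\sigma_j$ decreases, and $\tau_j^2$ increases by $t^2\sigma_j^2(u_j^2+v_j^2)$. The result is therefore a test of cost at most $c+t^2Q$.

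Since $y^T(u+v)=tQ$, the definition of $\nu$ gives
$$tQ\le\delta\,(c+t^2Q).$$
If $\delta=0$, then $Q=0$. Otherwise the choice $t=1/(2\delta)$ proves (i).

The test $Y=F=H=e_j$ has cost $2$. By (i), $u_j^2+v_j^2\le8\delta^2$, which implies (ii). Finally, $\|Y^Th\|\le\sum_j\sigma_j|h_j|\le4\delta^2c$ for every test, which is (iii). □

Part (ii) shows in particular that
$$\Big\|\frac w{xs}-e\Big\|_\infty\le4\,\delta(x,s;w). \tag{10}$$

**Lemma 4.** *Let $(u,v)\in L$ and $\delta=\nu_{x,s}(u+v)<1/8$. Then $x^+=x(e+u)$ and $s^+=s(e+v)$ are positive, and for every $z\in\mathbb R^n$,*
$$\nu_{x^+,s^+}\Big(\frac z{x^+s^+}\Big)\le\frac1{1-8\delta}\;\nu_{x,s}\Big(\frac z{xs}\Big).$$

**Proof.** Positivity follows from Lemma 3(ii). The subspace belonging to $(x^+,s^+)$ consists of the pairs $(u'/(e+u),\,v'/(e+v))$ with $(u',v')\in L$.

Take a test $(Y^+,F^+,H^+)$ at $(x^+,s^+)$, with data $\sigma^+,\tau^+,c^+$, and define
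$$Y_j=\frac{Y_j^+}{(1+u_j)(1+v_j)},\qquad F_j=\frac{F_j^+}{1+u_j}-v_jY_j,\qquad H_j=\frac{H_j^+}{1+v_j}-u_jY_j .$$
Then
$$Y_j-F_j=\frac{Y_j^+-F_j^+}{1+u_j},\qquad Y_j-H_j=\frac{Y_j^+-H_j^+}{1+v_j},$$
so (8) holds at $(x,s)$. If $\sigma_j=0$, all three rows vanish. Thus $(Y,F,H)$ is a test at $(x,s)$.

The ratio of the larger to the smaller of $1+u_j$ and $1+v_j$ is at most $1/(1-|u_j|-|v_j|)\le1/(1-4\delta)$. For $\sigma_j>0$ we therefore have
$$\frac{\tau_j}{\sqrt{\sigma_j}}\le\frac1{\sqrt{1-4\delta}}\,\frac{\tau_j^+}{\sqrt{\sigma_j^+}}+\sqrt{\sigma_j(u_j^2+v_j^2)} .$$
The triangle inequality and Lemma 3(i) give $\sqrt c\le\sqrt{c^+/(1-4\delta)}+2\delta\sqrt c$. Hence
$$c\le\frac{c^+}{(1-4\delta)(1-2\delta)^2}\le\frac{c^+}{1-8\delta}.$$
Since $(Y^+)^T\big(z/(x^+s^+)\big)=Y^T\big(z/(xs)\big)$, the claim follows. □

**Lemma 5.** *Let $(x,s)\in\mathcal F^0$ and $\delta=\delta(x,s;w)\le1/30$. Then the full-Newton step (2) is well defined and leads to a point $(x^+,s^+)\in\mathcal F^0$. Moreover, $|\Delta x|\le5\delta x$, $|\Delta s|\le5\delta s$, and*
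$$\delta(x^+,s^+;w)\le10\,\delta^2 .$$

**Proof.** Let $r=w/(xs)-e$. By (10), $\|r\|_\infty<1/2$. Write $r=\bar u+\bar v$ with $(\bar u,\bar v)\in L$. By (3),
$$|\psi(r)-r|\le r^2/2\le\bar u^2+\bar v^2 .$$
Lemma 3(iii) gives $\nu(\psi(r)-r)\le4\delta^2$, and hence $\tilde\delta:=\nu(\psi(r))\le\frac{17}{15}\delta$.

The pair $(u,v)=(\Delta x/x,\Delta s/s)$ lies in $L$ and has sum $\psi(r)$. By Lemma 3(ii), $|u|+|v|\le4\tilde\delta e\le5\delta e$, so the step is strictly feasible. Furthermore,
$$\frac{w-x^+s^+}{xs}=r-\psi(r)-uv,$$
and $\nu(uv)\le2\tilde\delta^2$ by Lemma 3(iii). Lemma 4 now yields
$$\delta(x^+,s^+;w)\le\frac{4\delta^2+2\tilde\delta^2}{1-8\tilde\delta}\le\frac{4+2(17/15)^2}{1-68/225}\,\delta^2\le10\,\delta^2 .\qquad\square$$

**Theorem 1.** *Let $w^0=x^0s^0,w^1,\dots,w^N$ be a $\frac1{700}$-chain. Let $(x^k,s^k)$ be obtained from $(x^{k-1},s^{k-1})$ by the full-Newton step with target $w^k$. Then, for $k=1,\dots,N$,*
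$$\delta(x^{k-1},s^{k-1};w^k)\le\tfrac1{30},\qquad (x^k,s^k)\in\mathcal F^0,\qquad\delta(x^k,s^k;w^k)\le\tfrac1{90}.$$

**Proof.** We use induction, starting from $\delta(x^0,s^0;w^0)=0$. Write $(x,s)=(x^{k-1},s^{k-1})$, $w=w^{k-1}$, $w'=w^k$ and $\theta=1/700$. By the induction hypothesis and (10), $w\le\frac{47}{45}xs$.

Put $z=\sqrt{w'}-\sqrt w$. By (6) and Lemma 1(ii), $|z|\le\theta\sqrt w$, so $|w'-w|\le(2+\theta)\sqrt w\,|z|$. Consequently,
$$\Gamma\Big(\frac{w'-w}{\sqrt{xs}}\Big)\le(2+\theta)\sqrt{\tfrac{47}{45}}\;\Gamma(z)\le\tfrac{47}{45}(2+\theta)\theta\,\sqrt{xs}.$$
By the triangle inequality and Lemma 2,
$$\delta(x,s;w')\le\tfrac1{90}+7\cdot\tfrac{47}{45}(2+\theta)\theta\le\tfrac1{90}+\tfrac1{45}=\tfrac1{30}.$$
Lemma 5 completes the induction. □

## 4. Iteration complexity

We begin with the upper bound.

**Theorem 2.** *Let $M$ be a $P_*(\kappa)$-matrix, $\omega\ge0$ and $(x^0,s^0)\in\mathcal F^0$, and let $\psi$ satisfy (3). Algorithm 1 returns an $\varepsilon$-solution of (1) after at most*
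$$N+\big\lceil\log_2\log_2(2+\|\omega\|/\varepsilon)\big\rceil$$
*iterations. Its input chain can be chosen, independently of $q$, with*
$$N=700\;\ell_M(x^0s^0,\omega;\varepsilon/2).$$

**Proof.** Suppose that the algorithm has not stopped earlier. By Theorem 1 and Lemma 5, after $N+j$ iterations the number $\delta=\delta(x,s;w^N)$ satisfies $10\delta\le9^{-2^j}$. By (10),
$$|xs-w^N|\le\frac{4\delta}{1-4\delta}\,w^N\le5\delta\,w^N,$$
and hence
$$\|xs-w^N\|\le\tfrac12\,9^{-2^j}\big(\|\omega\|+\varepsilon/2\big).$$
The right side is at most $\varepsilon/2$ once $2^j\ge\log_2(2+\|\omega\|/\varepsilon)$, and then $\|xs-\omega\|\le\varepsilon$.

For the last statement, subdivide each step of a shortest $1$-chain into $700$ parts. □

For the lower bound, we must pass from the single right-hand side that a method uses to all the right-hand sides in the definition of $\Gamma$. Call $y\in\mathbb R^n$ *compatible with $z$* if $D^{-1}y+DMy=2z$ for some $D$.

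**Lemma 6.** *Let $z\in\mathbb R^n$ and $h\in\mathbb R^n$ with $h\ge0$. If $-y(My)\le h$ for every $y$ compatible with $z$, then $\Gamma(z)\le2\sqrt{z^2+h}$.*

**Proof.** Let (4) hold with $D=\operatorname{diag}(d)$ and $b=tz$, where $t\in(0,1]^n$. Put $y=2Dd_x$. Then $y(My)=4d_xd_s$ and
$$y_j/d_j+d_j(My)_j=2t_jz_j\qquad\text{for all }j .$$
If $z_j\ne0$, one of the two terms on the left has the sign of $z_j$. Keep $y$ fixed and let $d_j$ tend to $0$ or to $\infty$, so that this term becomes unbounded and the other tends to zero. By continuity, the left side equals $2z_j$ for some positive value of $d_j$. If $z_j=0$, no change is needed.

Thus $y$ is compatible with $z$, and (5) gives $|d_x|+|d_s|\le\sqrt{z^2+h}$. For fixed $D$, this bound extends by continuity to $t\in[0,1]^n$. Every $b$ with $|b|\le|z|$ is a difference of two vectors of the form $tz$ with $t\in[0,1]^n$, and the claim follows. □

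**Theorem 3.** *Let $M$ be a $P_*(\kappa)$-matrix, and let $w^0,\dots,w^N$ be positive vectors. In each of the following statements, the hypothesis is required for all $k$ and for every $q$ with $\mathcal F^0\ne\emptyset$.*

(a) *Suppose that corresponding coordinates of the $w^{k-1}$-center and the $w^k$-center differ by a factor of at most $\Theta>1$. Then*
$$N\ge\ell_M(w^0,w^N)/\lceil3(\Theta-1)\rceil .$$

(b) *Suppose that $|w^k-w^{k-1}|\le w^{k-1}/2$, and that the full-Newton step (2) from the $w^{k-1}$-center with target $w^k$ leads to a nonnegative point, where $\psi$ satisfies (3). Then*
$$N\ge\ell_M(w^0,w^N)/6 .$$

**Proof.** Write $w=w^{k-1}$ and $w'=w^k$. By subdivision, it suffices to prove (6) with $\theta=3(\Theta-1)$ in case (a) and with $\theta=6$ in case (b).

(a) Put $z=\sqrt{w'}-\sqrt w$, and let $y$ be compatible with $z$. We claim that there are $x,s>0$ such that $x'=x+y$ and $s'=s+My$ are positive, $xs=w$ and $x's'=w'$.

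The claim concerns each coordinate separately. Fix $j$ and put $\xi=y_j$ and $\eta=(My)_j$. Then $\xi/d+d\eta=2z_j$ for some $d>0$, and so $\xi\eta\le z_j^2$. By exchanging $w_j$ with $w_j'$ and negating $\xi$ and $\eta$ if necessary, we may assume $z_j\ge0$.

If $\xi=\eta=0$, then $z_j=0$ and any positive $x_j,s_j$ with product $w_j$ will do. Otherwise $\max\{\xi,\eta\}>0$. The function
$$f(t)=(t+\xi)(w_j/t+\eta),\qquad t>0,$$
is then unbounded above, and
$$f(d\sqrt{w_j})=w_j+2\sqrt{w_j}\,z_j+\xi\eta\le w_j' .$$
Hence $f(x_j)=w_j'$ for some $x_j>0$. Put $s_j=w_j/x_j$. One of the factors $x_j+\xi$ and $s_j+\eta$ is positive and their product is positive, so both are positive. This proves the claim.

For $q=s-Mx$, the pairs $(x,s)$ and $(x',s')$ are the $w$-center and the $w'$-center. The hypothesis gives
$$|y|\le(\Theta-1)(x\wedge x'),\qquad |My|\le(\Theta-1)(s\wedge s'),$$
and hence $|y(My)|\le(\Theta-1)^2(w\wedge w')$. It also gives $\Theta^{-2}w\le w'\le\Theta^2w$, so $z^2\le(\Theta-1)^2(w\wedge w')$. By Lemma 6,
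$$\Gamma(z)\le2\sqrt2\,(\Theta-1)\sqrt{w\wedge w'} .$$

(b) Put $r=w'/w-e$ and $z=\sqrt w\,\psi(r)/2$. By (3), $\frac34|r|\le|\psi(r)|\le\frac58e$.

Let $y$ be compatible with $z$ through $D=\operatorname{diag}(d)$. The pair $x=d\sqrt w$, $s=\sqrt w/d$ is the $w$-center for $q=s-Mx$, and $sy+x(My)=w\psi(r)$. Thus $(y,My)$ is the direction (2) at this center.

By hypothesis, $u=y/x\ge-e$ and $v=(My)/s\ge-e$, while $u+v\le\frac58e$. It follows that $-y(My)=-wuv\le\frac{13}8w$. Since $z^2\le\frac{25}{256}w$, Lemma 6 gives $\Gamma(z)\le\frac{21}8\sqrt w$. Finally,
$$|\sqrt{w'}-\sqrt w|=\frac{\sqrt w\,|r|}{e+\sqrt{e+r}}\le\tfrac35\sqrt w\,|r|\le\tfrac85|z| .$$
Using $w\le2w'$, we conclude that
$$\Gamma(\sqrt{w'}-\sqrt w)\le\tfrac{21}5\sqrt w\le6\sqrt{w\wedge w'} .\qquad\square$$

The chains used by Algorithm 1 belong to both classes of Theorem 3. To see this, take a $\frac1{700}$-chain and start at the $w^{k-1}$-center. Condition (6) gives $|w^k-w^{k-1}|\le w^{k-1}/2$, and Theorem 1 gives the feasibility required in (b).

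Now repeat the step with the fixed target $w^k$. By Lemma 5, the successive proximities are at most $3^{-j}/30$ for $j=0,1,\dots$, so the relative changes of each coordinate sum to at most $1/4$. By (10), the iterates converge to the $w^k$-center, and (a) holds with $\Theta=2$.

Consequently, let $N^*$ be the least length of a sequence from $w$ to $w'$ in class (b), or in class (a) with $\Theta=2$. For every $P_*(\kappa)$-matrix $M$ and all $w,w'>0$,
$$\tfrac16\,\ell_M(w,w')\le N^*\le700\,\ell_M(w,w'). \tag{11}$$

Condition (6) is convex in the vectors $\sqrt{w^k}$, but we have no efficient way to evaluate $\Gamma$ in general. Any upper bound on $\Gamma$, however, produces valid chains. The next result uses Lemma 1(ii). Put
$$\hat\omega=\omega\vee\frac{\varepsilon}{2\sqrt n}e,\qquad a=\sqrt{w^0},\qquad b=\sqrt{\hat\omega}.$$
Let $n_a(t)$ and $n_b(t)$ be the numbers of entries of $a$ and $b$ that are smaller than $t$. For $h>0$ define
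$$\rho_h:=\frac{\|a-b\|}h+\int_0^h\frac{\sqrt{n_a(t)}+\sqrt{n_b(t)}}t\,dt . \tag{12}$$

**Corollary 1.** *For every $h>0$, an input chain for Algorithm 1 with*
$$N=700\,\big\lceil2\sqrt{1+4\kappa}\;\rho_h\big\rceil$$
*can be constructed from $\kappa$, $w^0$, $\omega$ and $\varepsilon$ alone. In particular, if $R$ is the ratio of the largest to the smallest of the entries of $w^0$ and $\hat\omega$, one can take*
$$N=O\big(\sqrt{(1+\kappa)n}\,(1+\log R)\big).$$

**Proof.** Measure a curve $\gamma$ in the positive orthant by $\int\|\gamma'\|/\min\gamma$, which is its quasihyperbolic length [16]. Join $a$ to $b$ in three parts:

1. Follow $a\vee te$ as $t$ increases from $0$ to $h$.
2. Follow the segment from $a\vee he$ to $b\vee he$.
3. Follow $b\vee te$ as $t$ decreases from $h$ to $0$.

This curve has length at most $\rho_h$. Put $K=\sqrt{1+4\kappa}$, and cut the curve into $\lceil2K\rho_h\rceil$ arcs of length at most $1/(2K)$.

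Consider an arc with an endpoint $p$ and Euclidean length $l$. At Euclidean arc length $t$ from $p$ we have $\min\gamma\le\min p+t$. Hence $\log(1+l/\min p)\le1/(2K)$, which gives $Kl\le\min p$. By Lemma 1(ii), the squares of the cut points form a $1$-chain from $w^0$ to $\hat\omega$. Subdivide it, and note that $\|\hat\omega-\omega\|\le\varepsilon/2$.

If $h$ is the largest entry of $a\vee b$, then $\rho_h\le\sqrt n\,(1+\log R)$. □

For fixed $h$ we have $\rho_h=\frac12\sqrt{|J_0|}\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$, which gives the entry in Table 1. The choice $h=\min(a\wedge b)$ makes the integral in (12) vanish and gives a bound with no explicit dependence on $n$.

The same construction applies to the curve $\sqrt{(1-t)\omega+tw^0}$ used in [4,8]. Suppose that $\|w^0-\omega\|>\varepsilon$. Since $(1-t)\omega+tw^0\ge tw^0$, we obtain
$$\ell_M(w^0,\omega;\varepsilon/2)\le\Big\lceil\sqrt{1+4\kappa}\;\frac{\|w^0-\omega\|}{\min w^0}\,\log\frac{2\|w^0-\omega\|}\varepsilon\Big\rceil .$$
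If $w^0>\omega$, then $\|w^0-\omega\|\le\beta\max w^0$ and $\min\bar\omega\le\min w^0$. The coefficient of the logarithm is then at most $(1+4\kappa')\beta/\sqrt{1+4\kappa}$. So the term $(1+\kappa')\beta$ of [8] improves by a factor of order at least $\sqrt{1+\kappa}$ even on the original path.

We finally determine the growth of $\ell_M$ as $\varepsilon\to0$. If $\omega>0$, then $\ell_M(w^0,\omega;\varepsilon)\le\ell_M(w^0,\omega)$ stays bounded. If $J_0\ne\emptyset$, define
$$\lambda(M,J_0):=\inf\Big\{\max_{i\in J_0}\frac{\Gamma_i(p)}{p_i}:\ p_i>0\text{ for }i\in J_0,\ \ p_i=0\text{ for }i\notin J_0\Big\}. \tag{13}$$
Lemma 1, with $p_i=\eta_i^{-1/2}$ on $J_0$, gives
$$1\le\lambda(M,J_0)\le\sqrt{(1+4\kappa^*)|J_0|}.$$

**Corollary 2.** *Let $J_0\ne\emptyset$ and $\lambda=\lambda(M,J_0)$. For all $w^0>0$ and $\varepsilon>0$,*
$$\ell_M(w^0,\omega;\varepsilon)\ge\frac{\log(\min_{i\in J_0}w_i^0/\varepsilon)}{2\log(1+1/\lambda)} .$$
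*Moreover,*
$$\lim_{\varepsilon\to0}\frac{\ell_M(w^0,\omega;\varepsilon)}{\log(1/\varepsilon)}=\frac1{2\log(1+1/\lambda)}\in\Big[\frac\lambda2,\lambda\Big].$$

**Proof.** For the inequality, we may assume that $R:=(\min_{i\in J_0}w_i^0/\varepsilon)^{1/2}>1$. Take a $1$-chain with $\|w^N-\omega\|\le\varepsilon$; then $N\ge1$. Let $a^k=\sqrt{w^k}$, and let $\bar a^k$ be $a^k$ with the entries outside $J_0$ set to zero. Then $R\bar a^N\le\bar a^0$.

Put $\alpha=R^{1/N}$ and $p=\sum_{k=1}^N\alpha^k\bar a^k$. Summation by parts gives
$$\sum_{k=1}^N\alpha^k(\bar a^{k-1}-\bar a^k)=(\alpha-1)p+\alpha(\bar a^0-R\bar a^N)\ge(\alpha-1)p .$$
By Lemma 1(i) and (6),
$$(\alpha-1)\Gamma(p)\le\sum_{k=1}^N\alpha^k\,\Gamma(a^{k-1}-a^k)\le\sum_{k=1}^N\alpha^ka^k .$$
The last vector agrees with $p$ on $J_0$. Hence $\alpha\le1+1/\lambda$, which is the stated inequality.

For the limit, let $\lambda'>\lambda$, and choose $p$ as in (13) with $\Gamma_i(p)\le\lambda'p_i$ on $J_0$. Choose $t_0>0$ so small that $t_0\Gamma_i(p)\le\sqrt{\omega_i}$ for $i\notin J_0$, and put $t_k=t_0(1+1/\lambda')^{-k}$. Since $t_{k-1}-t_k=t_k/\lambda'$, the vectors
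$$(\sqrt\omega+t_kp)^2=\omega+t_k^2p^2$$
form a $1$-chain. Its first member is at a distance from $w^0$ that does not depend on $\varepsilon$. The upper limit is therefore at most $1/(2\log(1+1/\lambda'))$. Let $\lambda'\to\lambda$. □

## 5. Examples

We evaluate the bounds analytically for two test problems from [8]. No numerical experiments are reported.

Both examples use the following estimate. Suppose that $p>0$ and $\Gamma(p)\le2p$. For positive vectors $a,b$, let $t_0$ and $Rt_0$ be the smallest and the largest of the numbers $a_i/p_i$ and $b_i/p_i$, and put $t_k=(3/2)^kt_0$. The vectors $a\vee t_{k-1}p$ and $a\vee t_kp$ differ by at most $t_{k-1}p/2$. The squares of the vectors $a\vee t_kp$ therefore form a $1$-chain, and the same holds with $b$ in place of $a$. The two chains meet once $t_k\ge Rt_0$, so
$$\ell_M(a^2,b^2)\le2\lceil\log_{3/2}R\rceil . \tag{14}$$

**Example 1** ([8, Problem 4]). Let $n\ge2$, and let $M$ be tridiagonal with $4$ on the diagonal and $-1$ next to it. Take $q=\omega=x^0=e$, so that $3e\le w^0\le4e$.

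Let (4) hold with $|b|\le e$, and put $y=Dd_x$. At an index $j$ where $|y_j|$ is largest, (5) gives $2\|y\|_\infty^2\le y_j(My)_j\le\frac14$. Hence, for every $i$,
$$-4y_i(My)_i\le-16y_i^2+8|y_i|\,\|y\|_\infty\le\|y\|_\infty^2\le\tfrac18 .$$
Thus $\Gamma(e)\le2e$, and (14) gives $\ell_M(w^0,\omega)\le4$ for every $n$. In contrast, the coefficient $\beta$ of [8] is at least $2\sqrt n$.

**Example 2** ([8, Problem 6]). Let $n\ge2$, and let $M$ be lower triangular with $3$ on the diagonal and $-2$ everywhere below it. Take $w^0=8e$, $\omega=0$ and $0<\varepsilon\le1$. We show that $\ell_M(w^0,0;\varepsilon)$ has exact order $n+\log(1/\varepsilon)$.

For the upper bound, put $p_i=2^i$ and let (4) hold with $|b|\le p$. With $y=Dd_x$ and $c_i=\sum_{j<i}y_j$, relation (5) gives $y_i(3y_i-2c_i)\le p_i^2/4$. Hence
$$|y_i|\le\tfrac23|c_i|+\tfrac13p_i,\qquad |c_{i+1}|\le\tfrac53|c_i|+\tfrac13p_i,$$
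and $|c_i|\le p_i$ by induction. Since $-4y_i(3y_i-2c_i)\le\frac43c_i^2$, we obtain $\Gamma(p)\le2p$. Now (14), applied to the weights $8e$ and $(\varepsilon/\sqrt n)e$, gives the bound $O(n+\log(1/\varepsilon))$.

For the lower bound, solving (4) with $D=I$ shows that
$$\Gamma_n(e_1)\ge\tfrac18(3/2)^{n-2},\qquad\Gamma_n(e)\ge\tfrac14(3/2)^{n-1}.$$
Let $a^0,\dots,a^N$ be the square roots of a $1$-chain from $w^0$ with $\|w^N\|\le\varepsilon$. Then $a_n^k\le2^k\sqrt8$ and $a_1^0-a_1^N\ge1$, so
$$\Gamma_n(e_1)\le\Gamma_n(a^0-a^N)\le\sum_{k=1}^Na_n^{k-1}\le2^N\sqrt8 .$$
Together with Corollary 2, this gives $N=\Omega(n+\log(1/\varepsilon))$.

The choice of path is essential here. The targets of [8] for this problem are multiples of $e$. In a $1$-chain with $a^k=t_ke$ we have $t_{k-1}/t_k\le1+1/\Gamma_n(e)$, and subdivision preserves this form. By the proof of Theorem 3, every sequence of such targets in class (b) that reaches accuracy $\varepsilon$ has length $\Omega((3/2)^n\log(8/\varepsilon))$.

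## 6. Conclusions

For every $P_*(\kappa)$-matrix and every pair of positive weight vectors, (11) determines the least number of prescribed short steps up to an absolute constant. One full-Newton step per target attains this order, for the direction given by $\varphi(t)=t-\sqrt t$ and for every other direction satisfying (3). The analysis rests on a local norm in which Newton's method converges quadratically with absolute constants, which we have not tried to optimize.

Two questions remain. The first is whether a nearly shortest chain can be found efficiently from $M$. The second is how much can be gained by adapting the targets to $q$, a case that Theorem 3 does not cover.
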